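# Consistency of Information-Geometric Optimization: A Short Proof via a Sign Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-geometric optimization (IGO) algorithms weight their sample points by rank, whereas the IGO flow weights points by quantile. The consistency theorem of Ollivier, Arnold, Auger and Hansen says that the two updates agree almost surely in the limit of large samples, even with ties and a discontinuous selection scheme. We give a short proof whose only probabilistic tool is the strong law of large numbers.

For truncation selection, the errors on the individual weights all have the same sign, so it is enough to compare the total weights. Every other monotone scheme reduces to this case by linearity. The proof needs one moment of the log-likelihood gradient instead of two. It also gives an explicit error bound that does not depend on the objective function.

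## 1. Introduction

Many black-box methods minimize a function $f:X\to\mathbb R$ by drawing points from a distribution $P_\theta$, ranking them, and moving $\theta$ in favor of the best ones. Ollivier et al. (2017) placed several such methods, including PBIL and versions of CMA-ES and NES, in a common framework. Its central object is the *IGO flow*, a natural gradient ascent in which each point is weighted according to its quantile under the current distribution.

The algorithms are tied to this flow by a *consistency theorem* (Ollivier et al., 2017, Theorem 6): as the sample size grows, the rank-based update tends almost surely to the quantile-based one. This result justifies the infinite-population model studied in later work (Akimoto and Ollivier, 2013; Kimura and Akimoto, 2026).

Three features stand in the way of a direct proof. The rank of a point depends on all the other points. The selection scheme, which turns ranks into weights, may have jumps. Finally, ties may have positive probability, as they do on discrete spaces. The original proof controls all ranks at once with the Glivenko–Cantelli theorem, subdivides the quantile interval of each group of ties, and estimates shifted Riemann sums.

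Related sums are known in statistics as linear combinations of order statistics (van Zwet, 1980) or of their concomitants. Gribkova and Zitikis (2017, Theorem 2.1) give a brief proof of a strong law from the Glivenko–Cantelli theorem. It requires a continuous weight function, which rules out truncation selection. Dudkina and Gribkova (2020) prove a strong law for concomitants using van Zwet's theorem, conditional independence and Rosenthal's inequality.

Closest to our method are the consistency proofs for gradient estimators of the conditional value at risk (Hong and Liu, 2009, Theorem 4.1; Tamar et al., 2015). These concern a single threshold carrying no mass. As we recall them, they use the fact that two sublevel sets are nested, so that the difference of their indicators has constant sign. We take this idea from them. Our observation is that the sign remains constant for the fractional weights that IGO gives to ties, and that this yields the whole consistency theorem with no estimate on individual ranks or on empirical quantiles.

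In Section 2, we describe the weights and the updates. In Section 3, we state the theorem and a finite-sample bound. Appendix A compares the argument with earlier ones and credits its other ingredients. Appendix B contains the complete proofs.

## 2. Description of the Updates

This section recalls the objects of Ollivier et al. (2017), written so that both kinds of weights are averages of the same function.

### 2.1 Quantile Weights and Rank Weights

Let $X$ be a measurable space and $f:X\to\mathbb R$ a measurable function. Fix the current parameter $\theta^t$, write $P=P_{\theta^t}$, and let $x_1,x_2,\ldots$ be independent samples from $P$. A *selection scheme* is a non-increasing function $w:[0,1]\to\mathbb R$; such a function is bounded. We call it a *truncation scheme* if its values lie in $\{0,1\}$.

**Definition 1 (Weights).** *For $x\in X$, let*
$$
S(x)=\big[\,P(f<f(x)),\;P(f\le f(x))\,\big].
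$$
*For $i\le N$, let $r_i^<$ and $r_i^\le$ count the indices $j\le N$ with $f(x_j)<f(x_i)$ and $f(x_j)\le f(x_i)$ respectively, and let*
$$
\widehat S_i=\Big\{\tfrac{k-1/2}{N}\;:\;k\in\mathbb N,\ r_i^<<k\le r_i^\le\Big\}.
$$
*The quantile weight $W(x)$ is the average of $w$ over the interval $S(x)$. The rank weight $\widehat W_i$ is the average of $w$ over the finite set $\widehat S_i$. An average over a single point is the value at that point.*

In the original notation, $W=W_{\theta^t}^f$ and $\widehat W_i=N\widehat w_i$. The function $W$ is bounded, and it is measurable because it is a monotone function of $f$.

Both families of sets are *ordered like $f$*: tied points have the same set, and if $f(x_i)<f(x_j)$, then every element of the set of $x_i$ is at most every element of the set of $x_j$.

### 2.2 The Sampled Update and the Ideal Update

Let $I$ be the Fisher matrix at $\theta^t$, assumed invertible, and let $s(x)=\partial_\theta\ln P_\theta(x)|_{\theta=\theta^t}$. With sample size $N$ and step size $\delta t$, the IGO algorithm moves to
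$$
\widehat\theta_N=\theta^t+\delta t\;I^{-1}\,\frac1N\sum_{i=1}^N\widehat W_i\,s(x_i). \tag{1}
$$
The Euler step of the IGO flow moves to
$$
\theta_\infty=\theta^t+\delta t\;I^{-1}\int W(x)\,s(x)\,P(\mathrm dx). \tag{2}
$$
The direction in (2) is the natural gradient $\widetilde\nabla_\theta\int W\,\mathrm dP_\theta$ at $\theta^t$. The derivative is taken under the integral sign, as in the definition of the flow (Ollivier et al., 2017, Definition 4).

## 3. Properties of the Sampled Update

We now compare (1) with (2), first in the limit and then for finite $N$.

### 3.1 The Large-Sample Limit

**Theorem 2 (Consistency; Ollivier et al., 2017).** *Assume that $s$ exists $P$-almost everywhere and that $\mathbb E_P|s|^2<\infty$. Then, for every objective function $f$ and every selection scheme $w$, we have $\widehat\theta_N\to\theta_\infty$ almost surely as $N\to\infty$.*

Appendix B.1 proves this with any integrable function in place of $s$.

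To see the idea, take a truncation scheme and list the groups of tied sample points from best to worst. Along this list, the rank weights and the quantile weights both have the shape
$$
1,\ \ldots,\ 1,\ c,\ 0,\ \ldots,\ 0\qquad(0\le c\le1).
$$
Two sequences of this shape cannot cross. Their errors therefore cannot cancel, and weights that are right on average must be nearly right at most sample points.

### 3.2 An Explicit Sample Size

Ollivier et al. remark that their proof yields no explicit sample size. Taking expectations in ours gives one for a single step.

**Proposition 3 (Finite-sample error).** *In the setting of Theorem 2, let $p=\dim\Theta$, $L=w(0)-w(1)$ and $B=\sup|w|$. Then, in the Fisher norm $\|v\|^2=v^{\mathsf T}Iv$,*
$$
\mathbb E\,\|\widehat\theta_N-\theta_\infty\|\le\delta t\,\sqrt p\,\big(LN^{-1/4}+BN^{-1/2}\big).
$$

See Appendix B.2 for the proof. Since $L\le2B$, Markov's inequality shows that the error is at most $\varepsilon\,\delta t$ with probability at least $1-\eta$ once $N\ge p^2\big(3B/(\varepsilon\eta)\big)^4$. This is far above practical sample sizes, but it holds for every objective function, every family of distributions and every value of $\theta^t$.

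## 4. Summary and Conclusion

- For truncation selection, the mean absolute error on the weights equals the absolute error on their mean, with or without ties.
- Consistency for all selection schemes follows from this identity, linearity and the ordinary strong law of large numbers.
- The same identity bounds the error of one step. We make no claim about errors accumulated along a trajectory.

## Appendix A. Further Discussion

This appendix sets out what the proof keeps from earlier work and what it removes.

### A.1 About the Earlier Proofs

We keep the opening move of Ollivier et al. (2017, Appendix D.2), which reduces the theorem to showing that $\frac1N\sum|\widehat W_i-W(x_i)|$ tends to $0$. We do not need the steps by which they estimate this quantity:

- uniform convergence of the two empirical distribution functions;
- subdivision of each quantile interval according to the number of ties;
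- shifts of $w$ and its extension beyond $[0,1]$;
- separate Riemann sum estimates for the positive and negative parts.

Another route would start from the continuous case, as in Gribkova and Zitikis (2017), and enclose $w$ between continuous functions. That route needs the Glivenko–Cantelli theorem, and it also needs a fact such as $\mathbb E_PW=\int_0^1w$ to control the enclosure. With the sign argument, this last identity suffices, and only for truncation schemes.

### A.2 About the Standard Ingredients

The identity $\mathbb E_PW=\int_0^1w$ expresses the uniformity of the distributional transform (see Rüschendorf, 2009). Ollivier et al. note it too, and they split the integral at a quantile, as we do, in their Appendix D.3. We prove the case we use.

Writing a monotone function as a mixture of indicators is the usual layer-cake decomposition. It plays the same role for spectral risk measures (Acerbi, 2002).

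## Appendix B. Proofs

No result from the papers discussed above is used in this appendix.

### B.1 Proof of Theorem 2 (Consistency)

The theorem follows by applying the next statement to each component of $s$.

**Proposition 4.** *Let $w:[0,1]\to\mathbb R$ be monotone and let $g:X\to\mathbb R$ be $P$-integrable. Then, almost surely,*
$$
\frac1N\sum_{i=1}^N\widehat W_i\,g(x_i)\longrightarrow\int Wg\,\mathrm dP .
$$

Write
$$
D_i=\widehat W_i-W(x_i),\qquad \Delta_N(w)=\frac1N\sum_{i=1}^N|D_i| .
$$
Each $D_i$ is linear in $w$ and vanishes when $w$ is constant. We treat truncation schemes first.

**Lemma 5.** *Let $w$ be a truncation scheme and $q=\int_0^1w$. Then*
$$
\Delta_N(w)\le\frac1{2N}+\Big|\frac1N\sum_{i=1}^NW(x_i)-q\Big|
\qquad\text{and}\qquad \mathbb E_PW=q. \tag{3}
$$
*In particular, $\Delta_N(w)\to0$ almost surely, by the strong law of large numbers.*

**Proof.** *The errors have one sign.* Let $(V_i)$ be either of the two families $(\widehat W_i)$ and $(W(x_i))$. Both take values in $[0,1]$. If $f(x_i)<f(x_j)$ and $V_j>0$, then $w=1$ somewhere on the set of $x_j$. Hence $w=1$ on the whole set of $x_i$, and $V_i=1$.

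Suppose now that $D_iD_j<0$. The two points are not tied, so say $f(x_i)<f(x_j)$. The family $V$ that is strictly larger at $j$ is strictly smaller at $i$. Thus $V_j>0$ and $V_i<1$, a contradiction. Therefore
$$
\Delta_N(w)=\Big|\frac1N\sum_i\widehat W_i-\frac1N\sum_iW(x_i)\Big| .
$$
Averaging within groups of ties preserves the total weight, so $\sum_i\widehat W_i=\sum_{k=1}^Nw\big(\frac{k-1/2}N\big)$. This is within $1/2$ of $Nq$, because $w=1$ to the left of $q$ and $w=0$ to the right. The inequality in (3) follows.

*The mean is $q$.* Given $u\in(0,1)$, take a $u$-quantile $m$ of $f$, so that
$$
a:=P(f<m)\le u\le P(f\le m)=:b .
$$
We have $S(x)\subset[0,u]$ on $\{f<m\}$ and $S(x)\subset[u,1]$ on $\{f>m\}$. The set $\{f=m\}$ has probability $b-a$ and contributes $\int_a^bw$ to $\mathbb E_PW$.

- If $u<q$, then $w=1$ on $[0,u]$, so $\mathbb E_PW\ge a+\int_a^bw\ge u$.
- If $u>q$, then $w=0$ on $[u,1]$, so $\mathbb E_PW\le a+\int_a^bw\le u$.

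Since $u$ is arbitrary and $0\le\mathbb E_PW\le1$, we get $\mathbb E_PW=q$. ∎

**Proof of Proposition 4.** The strong law gives $\frac1N\sum W(x_i)g(x_i)\to\int Wg\,\mathrm dP$, so it remains to show that $\frac1N\sum D_i\,g(x_i)\to0$. Replacing $w$ by $\alpha w+\beta$ with $\alpha\ne0$, we may assume that $w$ is non-increasing with values in $[0,1]$. Then $|D_i|\le1$.

For each $n\ge1$, the functions $\mathbf 1_{w\ge k/n}$ are truncation schemes, and the remainder $w-\frac1n\sum_{k=1}^n\mathbf 1_{w\ge k/n}$ takes values in $[0,1/n]$. Any two averages of this remainder differ by at most $1/n$. By linearity,
$$
\Delta_N(w)\le\frac1n+\frac1n\sum_{k=1}^n\Delta_N\big(\mathbf 1_{w\ge k/n}\big). \tag{4}
$$
Letting $N\to\infty$ and then $n\to\infty$, Lemma 5 gives $\Delta_N(w)\to0$ almost surely.

Finally, for each integer $K\ge1$,
$$
\Big|\frac1N\sum_iD_i\,g(x_i)\Big|\le K\,\Delta_N(w)+\frac1N\sum_i|g(x_i)|\,\mathbf 1_{|g(x_i)|>K}.
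$$
The right-hand side tends almost surely to $\mathbb E_P\big[|g|\,\mathbf 1_{|g|>K}\big]$, which tends to $0$ as $K\to\infty$. ∎

Ollivier et al. also mention a variant of the rank weights, which amounts to taking $\widehat S_i=[r_i^</N,\,r_i^\le/N]$. These sets are again ordered like $f$, and for a truncation scheme the total rank weight is exactly $Nq$. The proof therefore covers this variant as well.

### B.2 Proof of Proposition 3 (Finite-Sample Error)

For a truncation scheme, $W$ takes values in $[0,1]$, so its variance is at most $1/4$. Then (3) gives
$$
\mathbb E\,\Delta_N(w)\le\frac1{2N}+\frac1{2\sqrt N}\le\frac1{\sqrt N}.
$$
Taking expectations in (4) and letting $n\to\infty$ extends this bound to all selection schemes with values in $[0,1]$. After rescaling, a general scheme satisfies $\mathbb E\,\Delta_N(w)\le L/\sqrt N$ and $|D_i|\le L$. Hence
$$
\mathbb E\,\frac1N\sum_iD_i^2\le\frac{L^2}{\sqrt N}.
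$$

Let $g=I^{-1}s$. Since $I=\mathbb E_P[ss^{\mathsf T}]$, we have $\mathbb E_P\|g\|^2=\operatorname{tr}(I^{-1}I)=p$. Subtracting (2) from (1),
$$
\frac{\widehat\theta_N-\theta_\infty}{\delta t}
=\frac1N\sum_iD_i\,g(x_i)+\Big(\frac1N\sum_iW(x_i)g(x_i)-\mathbb E_P[Wg]\Big).
$$
By the Cauchy–Schwarz inequality, the first term has expected norm at most $LN^{-1/4}\sqrt p$. The second is an average of $N$ independent centered vectors, each with second moment at most $B^2p$, so its expected norm is at most $B\sqrt{p/N}$. Adding the two bounds proves the proposition. ∎
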